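\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Lower Bounds for Any Number of Announcements in the Russian Cards Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the Russian Cards Problem in which two players hold $k\geq 2$ cards each and the adversary holds $l$ cards. It is shown that for $l\geq k$ every solution needs at least $2+\lceil l/(k-1)\rceil$ announcements in the worst case, and that for $l\geq 2k^{3}$ there is no solution with any number of announcements. The players may randomize, but may not err. The first bound is nearly sharp for three announcements, which are impossible for $l\geq k$ and are shown to suffice for $l\leq k-2\log_2 k-12$. For large $k$, two announcements are ruled out when $l\geq 3k/7$, improving the known range $l\geq k-1$.
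\vspace{0.5cm}

\textbf{Key words:} Russian cards problem, Public announcements, Communication complexity, Lower bound, Transversal number.
\end{abstract}

\section{Introduction}

In the problem RCP($k;l$), a pack of $2k+l$ cards is dealt so that two players receive $k$ cards each and an adversary receives the rest. The two players must learn the deal by talking in public, while the adversary must not find out who owns any card outside her own hand. The classical Russian cards problem \cite{dit} is RCP($3;1$). Card deals of this kind serve as a model of secure communication against an adversary of unlimited computing power \cite{fw}.

Cyriac and Murali Krishnan \cite{cmk} proved that RCP($k;l$) has no two announcement solution for $k\geq2$ and $l\geq 2k^{2}/\ln k$, and asked for general bounds in terms of $k$ and $l$. The strongest general bound of this type that we know of is due to Albert et al.\ \cite{albert}, and excludes two announcements for $l\geq k-1$ (see also \cite{ss,raj}). Two announcements suffice for $l=1$ and $k\geq3$ \cite{additive}. Longer protocols can do more. RCP($4;2$) can be solved with three announcements but not with two \cite{three}, and for unequal hands four announcements can defeat an adversary who has more cards than one of the players \cite{colour}. The question of which sizes are solvable at all is raised in \cite{geom}. We know of no earlier lower bound that grows with $l$ for protocols in which the players may choose among announcements.

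Here we prove lower bounds for protocols of arbitrary length. Let $k\geq2$. For $l\geq k$ at least $2+\lceil l/(k-1)\rceil$ announcements are needed (Theorem~\ref{thm:rounds}). In the range treated in \cite{cmk} this is more than $2+2k/\ln k$. For $l\geq 2k^3$ no number of announcements is enough (Theorem~\ref{thm:none}). We also exclude two announcements for $l\geq 3k/7$ and large $k$ (Theorem~\ref{thm:two}). Constructions show that the largest $l$ solvable with three announcements is $k-O(\log k)$, and that the constant $3/7$ cannot be lowered below $1/3$.

The next three sections state the problem and set up the model. They are followed by the lower bounds on the number of announcements, and then by the constructions. Finally the unsolvability theorem is proved, in a general form that allows unequal hands.

\section{Russian Cards Problem (RCP)}

Let $U$ be a pack of $n=k+m+l$ cards, where $k,m\geq2$ and $l\geq1$. Anne is dealt $k$ cards, Bill $m$ cards and Cath $l$ cards. Each player sees only his or her own hand. Anne and Bill make announcements according to a protocol. Cath knows the protocol and hears everything. At the end of every run Anne and Bill must both know the deal. For every card that she does not hold, Cath must still consider both Anne and Bill to be possible owners.

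We call this problem RCP($k,m;l$), so that RCP($k;l$) is the case $m=k$. The security requirement is the usual one \cite{albert,colour}, called weak $1$-security in \cite{ss}.

\section{Dynamic Epistemic Logic (DEL)}

Only the semantics of public announcements is needed. A full account is in \cite{del}, and its use for this problem is described in \cite{dit,cmk}.

The states of the initial Kripke model are the partitions $(A,B,C)$ of $U$ into hands of sizes $k,m,l$. A player cannot distinguish two states in which she has the same hand. She knows a fact if it holds in all states that she cannot distinguish from the actual one. A public announcement deletes the states where its precondition fails, and leaves indistinguishability unchanged on the rest.

Since the protocol is public, the precondition of a message is that the protocol permits the speaker to send it. Given the earlier messages, this depends only on her hand. Thus every announcement has the form ``my hand belongs to the family $\mathcal F$''. The families of different messages may overlap, and the speaker then has a choice. For a randomized protocol, $\mathcal F$ consists of the hands with which the message has positive probability.

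\section{Problem Modeling}

A \emph{position} is a pair $(\cA,\cB)$, where $\cA$ is a family of $k$-subsets and $\cB$ a family of $m$-subsets of $U$. A \emph{deal} of the position is a pair $(A,B)\in\cA\times\cB$ with $A\cap B=\emptyset$. Cath cannot distinguish deals with the same union $A\cup B$.
\begin{itemize}
\item Anne is \emph{informed} if no $A\in\cA$ is her hand in two different deals. The definition for Bill is symmetric.
\item The position is \emph{safe} if for every deal $(A,B)$ and every $x\in A\cup B$ there is a deal with the same union in which $x$ has the other owner. A position with no deals is safe.
\end{itemize}

A \emph{protocol} is a finite rooted tree. Each inner node has a speaker, Anne or Bill, and the edges to its children are labelled by families of hands of that speaker. The speakers need not alternate. The position at the root consists of all $k$-sets and all $m$-sets. Along an edge, the speaker's family is intersected with the label and the other family is unchanged. The deals at a node are therefore the states that survive the announcements leading to it. We require that every node has a deal, and that every deal of an inner node is a deal of at least one child.

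A protocol is a \emph{solution} if at every leaf the position is safe and both players are informed. Its \emph{length} is the depth of the tree. Let $r(k;l)$ be the least length of a solution to RCP($k;l$), with $r(k;l)=\infty$ if there is none.

\begin{lemma}\label{lem:basic}
In a solution the following statements hold.
\begin{enumerate}
\item The position at every node is safe.
\item If the speaker at an inner node is not informed, then that player is not informed at some child.
\end{enumerate}
\end{lemma}
\begin{proof}
A deal of a node is a deal of some leaf below it. The alternative deals at that leaf are also deals of the node, which proves the first statement. For the second, let Anne be the speaker and let $(A,B)$, $(A,B')$ be different deals. Some child has the deal $(A,B)$. Bill's family is unchanged, so this child has the deal $(A,B')$ too.
\end{proof}

Nobody is informed at the root, so $r(k;l)\geq2$, as in \cite{cmk}.

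A \emph{transversal} of a family is a set of cards that meets all its members. We write $\tau(\cA)$ for the least size of a transversal of $\cA$. Covering conditions on the first announcement are used in \cite{albert,cmk}. The following condition applies at every stage of a protocol, and all our main lower bounds rest on it.

\begin{lemma}\label{lem:tau}
If $(\cA,\cB)$ is safe and both families are nonempty, then
\[
\tau(\cA)\leq\tau(\cB)+m-1,\quad \tau(\cB)\leq\tau(\cA)+k-1 .
\]
\end{lemma}
\begin{proof}
Let $T$ be a smallest transversal of $\cB$ and let $y\in T$. By minimality some $B\in\cB$ has $B\cap T=\{y\}$. Suppose that $A\in\cA$ is disjoint from $T\cup B$. Then $(A,B)$ is a deal whose union meets $T$ only in $y$. Every hand of Bill meets $T$, so he owns $y$ in every deal with this union. This contradicts safety. Hence $T\cup B$ is a transversal of $\cA$, and it has $\tau(\cB)+m-1$ cards. The second inequality is symmetric.
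\end{proof}

\section{Lower Bounds for RCP($k;l$)}

In this section and the next, $m=k$. At the root both families have transversal number $k+l+1$. Safety allows this number to fall only slowly.

\begin{lemma}\label{lem:depth}
At a node of depth $t\geq1$ in a solution, the family of the last speaker has
\[
\tau\geq k+l+1-t(k-1),
\]
and the other family has $\tau\geq k+l+1-(t-1)(k-1)$.
\end{lemma}
\begin{proof}
By induction both families at the parent satisfy the second bound. The listener's family does not change. Lemmas~\ref{lem:basic} and~\ref{lem:tau} then give the bound for the speaker.
\end{proof}

We first apply this to two announcements, together with the bound of Kabatiansky and Levenshtein \cite{kl}. Fix $0<\theta<\pi/2$ and put $y=(1-\sin\theta)/(2\sin\theta)$. Their bound says that if $N$ nonzero vectors in $\mathbb R^{w}$ have pairwise angles at least $\theta$, then, as $w\to\infty$,
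\begin{equation}\label{eq:kl}
\frac{\ln N}{w}\leq(1+y)\ln(1+y)-y\ln y+o(1).
\end{equation}
The distance condition in the proof below is from \cite{albert}. Its connection with codes is developed in \cite{raj}.

\begin{theorem}\label{thm:two}
For all sufficiently large $k$ and all $l\geq 3k/7$, we have $r(k;l)\geq3$.
\end{theorem}
\begin{proof}
Suppose that a solution has length two, with Anne speaking first. Let $(\cA,\cB)$ be the position at a child of the root. Here $\cB$ contains all $k$-sets, so Anne is not informed and the node is inner. Its children are leaves, so by Lemma~\ref{lem:basic} its speaker is informed, and must be Bill. Thus no $k$-set is disjoint from two members of $\cA$. This means that
\begin{equation}\label{eq:dist}
|A\setminus A'|>l\quad\text{for distinct }A,A'\in\cA .
\end{equation}

By Lemma~\ref{lem:depth}, $\tau(\cA)\geq l+2$. So every set of $2k-1$ cards contains a member of $\cA$. Fix a set $Y$ of $w=2k+\lceil3k/7\rceil$ cards, and let $N$ members of $\cA$ lie in $Y$. Counting the $(2k-1)$-subsets of $Y$ gives
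\[
N\geq\frac{\binom{w}{2k-1}}{\binom{w-k}{k-1}}=\frac{\binom wk}{\binom{2k-1}{k}}\geq4^{-k}\binom wk .
\]
As $k/w\to7/17$, Stirling's formula shows that $(\ln N)/w$ is at least
\[
\tfrac7{17}\ln\tfrac{17}7+\tfrac{10}{17}\ln\tfrac{17}{10}-\tfrac{14}{17}\ln2-o(1),
\]
which exceeds $0.106$ for large $k$.

To each of these $N$ hands assign the vector $\mathbf 1_A-\frac kw\mathbf 1_Y$ in $\mathbb R^{Y}$. Its squared length is $k(w-k)/w$. By (\ref{eq:dist}), the cosine of the angle between two such vectors is
\[
1-\frac{w\,|A\setminus A'|}{k(w-k)}\leq1-\frac{3w}{7(w-k)}=\frac{19}{70}+o(1).
\]
This is below $7/25$ for large $k$. We may therefore use (\ref{eq:kl}) with $\cos\theta=7/25$, for which $y=1/48$. It gives
\[
\frac{\ln N}{w}\leq\tfrac{49}{48}\ln\tfrac{49}{48}+\tfrac1{48}\ln48+o(1)<0.102
\]
for large $k$, a contradiction.
\end{proof}

For longer protocols we need to recognize positions that are still far from a leaf. An \emph{Anne triple} consists of pairwise disjoint hands $A,A'\in\cA$ and $B\in\cB$. A \emph{Bill triple} consists of pairwise disjoint hands $A\in\cA$ and $B,B'\in\cB$.

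\begin{lemma}\label{lem:triple}
If a node of a solution has triples of both kinds, then there is a downward path of three edges starting at it.
\end{lemma}
\begin{proof}
Consider first a node with an Anne triple $A,A',B$. Bill is not informed, because of the deals $(A,B)$ and $(A',B)$. Safety at $(A,B)$ gives a hand $B'\in\cB$ with $B'\neq B$ and $B'\subseteq A\cup B$. Then $(A',B)$ and $(A',B')$ are deals, so Anne is not informed either. The node is thus inner, and by Lemma~\ref{lem:basic} so is one of its children. Hence a path of two edges starts at the node. The same holds for a Bill triple.

Now let a node have both kinds of triple. It is inner, and by symmetry we may assume that Bill speaks. Take an Anne triple $A,A',B$ and a child that has the deal $(A,B)$. Anne's family is unchanged, so the child has the same triple. A further two edges start there.
\end{proof}

\begin{theorem}\label{thm:rounds}
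For $l\geq k\geq2$,
\[
r(k;l)\geq2+\left\lceil\frac{l}{k-1}\right\rceil .
\]
In particular there is no three announcement solution.
\end{theorem}
\begin{proof}
Suppose that $\tau(\cA)>k$ and $\tau(\cB)>2k$, and take any $A\in\cA$. We can choose $A'\in\cA$ avoiding $A$, then $B\in\cB$ avoiding $A\cup A'$, and then $B'\in\cB$ avoiding $A\cup B$. So the position has triples of both kinds. This is also true with the roles of the families exchanged.

Put $t=\lfloor(l-1)/(k-1)\rfloor$, so that $t\geq1$ and $t(k-1)\leq l-1$. By Lemma~\ref{lem:depth}, at each node of depth between $1$ and $t$ one family has $\tau\geq k+2$ and the other has $\tau\geq2k+1$. At the root both have $\tau\geq 2k+1$. By Lemma~\ref{lem:triple}, no node of depth at most $t$ is a leaf. Hence there is a node of depth $t$, and a path of three edges starts at it. The length is at least $t+3=\lceil l/(k-1)\rceil+2$.
\end{proof}

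\section{Upper Bounds for RCP($k;l$)}

We now show that little is lost in the bounds for two and three announcements. Two standard devices are used (see \cite{albert,ss}). First, any nonempty family $\cA$ yields an opening announcement: Anne announces an image of $\cA$, under a permutation of $U$, that contains her hand. By symmetry it is enough to describe the continuation after $\cA$ itself.

Second, a safe position with one informed player can be finished in one announcement. That player names Cath's cards. The deals that remain are exactly those with one given union. The new position is therefore safe, and both players are informed.

Put $K=\binom{2k}{k}$. For a $2k$-set $S$ and a card $x\in S$, the $k$-subsets of $S$ containing $x$ form a \emph{target on} $S$, and so do those omitting $x$. There are $4k$ targets on $S$, each of size $K/2$. When $l\leq k$ the pack has at most $2^{3k}$ subsets.

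If $Z$ is a sum of independent variables with values in $[0,1]$ and has mean $\mu$, then
\begin{equation}\label{eq:tail}
\Pr[Z\geq z]\leq2^{-z}e^{\mu},\quad\Pr[Z\leq z]\leq2^{z}e^{-\mu/2}.
\end{equation}
These follow from Markov's inequality for $2^{Z}$ and $2^{-Z}$, since $2^x\leq1+x$ and $2^{-x}\leq1-x/2$ on $[0,1]$.

The first construction is a random code of Gilbert--Varshamov type.

\begin{theorem}\label{thm:uptwo}
If $1\leq l\leq k/3-\log_2k-3$, then $r(k;l)=2$.
\end{theorem}
\begin{proof}
Call hands $A,A'$ \emph{close} if $|A\setminus A'|\leq l$. It is enough to find a family that meets every target and has no two close members. After such an opening the position is safe and Bill is informed.

The number of hands close to a given hand is
\[
\Delta=\sum_{j=0}^{l}\binom kj\binom{k+l}{j}\leq k\,\frac{(k+l)!}{(k-l)!\,l!\,l!}\leq k\,2^{k+3l},
\]
where the last step uses the expansion of $(\frac12+\frac14+\frac14)^{k+l}$. Since $K\geq4^k/(2k)$, the number $q=K/(2\Delta)$ is at least $2^{k-3l}/(4k^2)\geq128k$.

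Let $L=\binom nk$ and $s=\lfloor L/(8\Delta)\rfloor\geq L/(16\Delta)$. Draw $s$ hands independently and uniformly, and keep those that are close to no earlier draw. Fix a target $\cV$. Let $Z_i$ be the number of members of $\cV$ close to the $i$th draw, divided by $\Delta$. The sum $Z=\sum_i Z_i$ has mean $s|\cV|/L\leq q/8$. By (\ref{eq:tail}), $\Pr[Z\geq q/2]\leq2^{-q/4}$.

While the partial sum is below $q/2$, at least half of $\cV$ is close to no earlier draw. The next draw is then a kept member of $\cV$ with conditional probability at least $|\cV|/(2L)$. Hence the probability that $Z<q/2$ and no member of $\cV$ is kept is at most $e^{-s|\cV|/(2L)}\leq e^{-q/32}$. Some target is therefore missed with probability at most $4k\,2^{3k}(2^{-32k}+e^{-4k})<1$.
\end{proof}

With three announcements, Bill may reply before he knows the deal, as in \cite{three,colour}. We need an opening that leaves him few candidates, and supplies many harmless alternatives to each of them.

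\begin{lemma}\label{lem:random}
If $1\leq l\leq k-2\log_2k-12$, there is a family $\cA$ of $k$-sets with the following properties.
\begin{enumerate}
\item Every $k$-set is disjoint from fewer than $4k$ members of $\cA$.
\item For every $2k$-set $S$, each target on $S$ contains at least $16k^2$ hands $A\in\cA$ such that $A$ is the only member of $\cA$ disjoint from $S\setminus A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $L=\binom{k+l}{k}$ and $q=2^{k-l}\geq2^{12}k^2$. Then
\[
K/L=\prod_{i=l+1}^{k}\frac{k+i}{i}\geq q .
\]
Put each $k$-set in $\cA$ independently with probability $1/(16L)$. A given $k$-set is disjoint from $1/16$ members on average. By (\ref{eq:tail}) it violates the first property with probability at most $2^{1-4k}$.

Fix $S$. Call a $k$-set $A\subseteq S$ \emph{spoiled} if some $E\in\cA$ with $E\not\subseteq S$ has $E\cap S\subseteq A$. If $A$ is not spoiled, no member of $\cA$ other than $A$ is disjoint from $S\setminus A$.

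For a $k$-set $E\not\subseteq S$, let $\varphi(E)$ be the fraction of the $k$-subsets of $S$ that contain $E\cap S$. Since $|E\cap S|\geq k-l$, we have $\varphi(E)\leq2^{-|E\cap S|}\leq1/q$. Each $k$-subset of $S$ is counted by exactly $L-1$ sets $E$, so $\sum_E\varphi(E)=L-1$. Thus
\[
Z=q\sum_{E\in\cA,\ E\not\subseteq S}\varphi(E)
\]
has mean at most $q/16$, and (\ref{eq:tail}) gives $\Pr[Z\geq q/4]\leq2^{-q/8}$.

Condition on the choices for all $E\not\subseteq S$, and suppose that $Z<q/4$. Fewer than $K/4$ sets are spoiled, so each target on $S$ has at least $K/4$ unspoiled members. Their membership in $\cA$ is independent of the conditioning. The expected number of them in $\cA$ is at least $K/(64L)\geq64k^2$. By (\ref{eq:tail}), fewer than $16k^2$ lie in $\cA$ with probability at most $2^{-16k^2}$.

Since $k>12$, the total probability of failure is at most
\[
2^{3k}\bigl(2^{1-4k}+2^{-512k^2}+4k\,2^{-16k^2}\bigr)<1 .\qedhere
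\]
\end{proof}

\begin{theorem}\label{thm:upthree}
If $1\leq l\leq k-2\log_2k-12$, then $r(k;l)\leq3$.
\end{theorem}
\begin{proof}
Anne opens with the family $\cA$ of Lemma~\ref{lem:random}. Let $B$ be a hand that Bill may now hold, and let $A_1,\dots,A_s$ be the members of $\cA$ disjoint from it. Here $1\leq s<4k$. Put $S_i=A_i\cup B$.

For each $i$ and each target on $S_i$, select a hand $A$ as in the second property. Since $(4k+1)s<16k^2$, the selected hands can be taken distinct from each other and from $A_1,\dots,A_s$. Let $\cB_B$ consist of $B$ and of the sets $S_i\setminus A$, where $A$ is selected for $S_i$. The families $\cB_B$ are fixed in advance, and Bill announces any one of them that contains his hand.

The deals of $(\cA,\cB_B)$ are exactly the pairs $(A_i,B)$ and the pairs $(A,S_i\setminus A)$ with $A$ selected for $S_i$. Anne's hands in these deals are all different, so she is informed. The union of every deal is some $S_i$, and a hand was selected from every target on $S_i$. So the position is safe. Anne finishes by naming Cath's cards.
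\end{proof}

\section{A Generalization}

We return to RCP($k,m;l$) and show that it has no solution of any length when $l$ is large.

For deterministic protocols, where the labels at each node are pairwise disjoint, a count in the style of \cite{fw} is enough. Take $m=k$. The products $\cA\times\cB$ at different leaves are disjoint. A leaf with $s$ deals has $s\geq2$ and $|\cA||\cB|\geq s^2\geq 2s$. So at most half of all pairs of hands are deals. The true proportion is $\prod_{i=1}^k\frac{l+i}{k+l+i}>e^{-k^2/l}$, which forces $l<k^2/\ln2$. This count fails once labels overlap, as they do in \cite{colour} and in the previous section.

For general protocols we show that $\tau(\cA)$ must avoid a long interval, which by Lemma~\ref{lem:tau} it cannot jump across. Put
\[
g=k+m-2,\qquad M=\sum_{d=1}^{k}(dg+1)=k+\frac{gk(k+1)}2 .
\]
When $m=k$ we have $M=k^3$.

For a set $X$ of cards, let $\cA-X$ be the family of those hands in $\cA$ that are disjoint from $X$. For a set $I$ of cards and a nonempty family $\cA$, let $\cA^I$ be the family of those $A\in\cA$ for which $|A\cap I|$ is largest. Both operations preserve safety.

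\begin{lemma}\label{lem:face}
Let $(\cA,\cB)$ be safe with both families nonempty, and let $X,I\subseteq U$.
\begin{enumerate}
\item The positions $(\cA-X,\cB-X)$ and $(\cA^I,\cB^I)$ are safe.
\item If exactly one of $\cA$ and $\cB$ has a hand contained in $I$, then every member of $\cA^I$ meets every member of $\cB^I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(A,B)$ and $(A',B')$ be deals of $(\cA,\cB)$ with the same union. If the first avoids $X$, so does the second. Also
\[
|A'\cap I|+|B'\cap I|=|A\cap I|+|B\cap I| .
\]
If both terms on the right are largest possible, so are both terms on the left. This proves the first statement.

For the second, suppose by symmetry that only $\cB$ has a hand contained in $I$. Then all members of $\cB^I$ lie in $I$. In a deal $(A,B)$ of $(\cA^I,\cB^I)$, the hand $A$ would have a card outside $I$, and Bill would own that card in no deal of this position. As the position is safe, it has no deals.
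\end{proof}

A \emph{safe chain} on a pack is a finite sequence of safe positions $(\cA_t,\cB_t)$, $t=0,1,\dots$, with all families nonempty. It starts with all $k$-subsets and all $m$-subsets of the pack. At each step one family is replaced by a subfamily and the other is unchanged. By Lemma~\ref{lem:basic}, every path from the root of a solution gives a safe chain.

The next lemma says that once Anne's hand cannot lie in $I$, her hands that come nearest to lying in $I$ have a small transversal.

\begin{lemma}\label{lem:history}
Consider a safe chain and a subset $I$ of its pack with $|I|\geq k$. Put $d_t=\min_{A\in\cA_t}|A\setminus I|$. Whenever $d_t\geq1$,
\[
\tau(\cA_t^I)\leq d_t\,g+1 .
\]
\end{lemma}
\begin{proof}
The sequence $d_t$ is nondecreasing and $d_0=0$. We use induction on $t$. Let $d_t\geq1$. If $d_t=d_{t-1}$, then $\cA_t^I\subseteq\cA_{t-1}^I$ and the bound is inherited.

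Otherwise $d_t>d_{t-1}$. Then Anne's family has changed, and so $\cB_t=\cB_{t-1}$. By Lemma~\ref{lem:face}, both $(\cA_{t-1}^I,\cB_t^I)$ and $(\cA_t^I,\cB_t^I)$ are safe. There are three cases.

Suppose that $d_{t-1}\geq1$. Two applications of Lemma~\ref{lem:tau} give
\begin{align*}
\tau(\cA_t^I)&\leq\tau(\cB_t^I)+m-1\leq\tau(\cA_{t-1}^I)+g\\
&\leq(d_{t-1}+1)g+1\leq d_t\,g+1 .
\end{align*}

Suppose that $d_{t-1}=0$ and $\cB_t$ has a hand contained in $I$. The second part of Lemma~\ref{lem:face} applies at time $t$. Any member of $\cB_t^I$ is then a transversal of $\cA_t^I$, so $\tau(\cA_t^I)\leq m\leq g+1$.

Suppose that $d_{t-1}=0$ and $\cB_t$ has no hand contained in $I$. The second part of Lemma~\ref{lem:face} now applies at time $t-1$. Any member of $\cA_{t-1}^I$ is a transversal of $\cB_t^I$, so $\tau(\cB_t^I)\leq k$. Lemma~\ref{lem:tau} gives $\tau(\cA_t^I)\leq k+m-1=g+1$.
\end{proof}

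We can delete such a transversal from the pack and apply the lemma again to the whole chain. Doing this at most $k$ times produces the interval that $\tau(\cA)$ must avoid.

\begin{lemma}\label{lem:gap}
If $(\cA,\cB)$ occurs in a safe chain on $U$, then
\[
\tau(\cA)\leq M\quad\text{or}\quad\tau(\cA)>n-M .
\]
\end{lemma}
\begin{proof}
We may assume that $(\cA,\cB)$ is the last position of the chain. Suppose that $M<\tau(\cA)\leq n-M$. Let $I$ be the complement of a smallest transversal of $\cA$. Then $|I|\geq M$, and no hand of $\cA$ lies in $I$. By Lemma~\ref{lem:tau}, $\tau(\cB)>M-m$.

We construct sets $X_0,\dots,X_k$ with $|X_j|\leq\sum_{d=1}^{j}(dg+1)$, such that every hand of $\cA-X_j$ has more than $j$ cards outside $I$. Start with $X_0=\emptyset$.

Let $1\leq j\leq k$ and write $X=X_{j-1}$. If no hand of $\cA-X$ has exactly $j$ cards outside $I$, put $X_j=X$. Otherwise $\cA-X$ is nonempty, and
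\[
|X|\leq M-(kg+1)\leq M-\max(k,m).
\]
Hence $|I\setminus X|\geq k$. Also $|X|<\tau(\cB)$, so $\cB-X$ is nonempty. All earlier families in the chain contain $\cA$ or $\cB$ respectively. So by Lemma~\ref{lem:face} the positions $(\cA_t-X,\cB_t-X)$ form a safe chain on the pack $U\setminus X$.

Apply Lemma~\ref{lem:history} to this chain and the set $I\setminus X$. At the last position $d_t=j$. So there is a set of at most $jg+1$ cards that meets every hand of $\cA-X$ with exactly $j$ cards outside $I$. Adding it to $X$ gives $X_j$.

No hand of Anne has more than $k$ cards, so $\cA-X_k$ is empty. Thus $\tau(\cA)\leq|X_k|\leq M$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:none}
Let $k,m\geq2$. If
\[
l\geq2k+k(k+1)(k+m-2),
\]
then RCP($k,m;l$) has no solution with any number of announcements. In particular, $r(k;l)=\infty$ for $k\geq2$ and $l\geq2k^3$.
\end{theorem}
\begin{proof}
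The hypothesis says that $l\geq2M$. Suppose that there is a solution, and take the safe chain along a path from the root to a leaf. At the root, $\tau(\cA_0)=m+l+1>M$.

The leaf has a deal, so by safety Bill's family there contains two different hands $B,B'$. Anne is informed, so none of her hands is disjoint from $B\cup B'$. Her family at the leaf thus has $\tau\leq2m$. This is at most $M$, because $M\geq3g+2\geq3m+2$.

Let $t\geq1$ be the first time at which $\tau(\cA_t)\leq M$. Anne's family changes at this step, so $\cB_t=\cB_{t-1}$. Lemma~\ref{lem:tau} gives
\begin{align*}
M<\tau(\cA_{t-1})&\leq\tau(\cB_t)+m-1\\
&\leq\tau(\cA_t)+g\leq M+g .
\end{align*}
But $n=g+2+l>2M+g$, so $M<\tau(\cA_{t-1})<n-M$. This contradicts Lemma~\ref{lem:gap}.
\end{proof}

\section{Conclusion}

We have extended the two announcement lower bounds of \cite{cmk,albert} to protocols of arbitrary length, including those that use randomization. For $k\geq2$, the problem RCP($k;l$) needs at least $2+\lceil l/(k-1)\rceil$ announcements when $l\geq k$, and cannot be solved when $l\geq2k^3$. For large $k$, exactly two announcements are needed when $1\leq l\leq k/3-\log_2k-3$, and exactly three when $3k/7\leq l\leq k-2\log_2k-12$.

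We have not determined where between $k/3$ and $3k/7$ two announcements cease to suffice. Nor do we show that the growth rate $l/k$ in Theorem~\ref{thm:rounds} is attained, or that the exponent $3$ in Theorem~\ref{thm:none} is best possible.

\end{document}
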